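# A Short Convergence Proof via Constrained Minimization for Gaussian Graphical Learning with Blockwise Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct Sparse Graphical Learning (DSGL) estimates a precision matrix from blockwise missing multimodal data by passing a pilot covariance estimator to the graphical lasso. Its main guarantee is an elementwise error bound with no false edges, and the existing proof depends on a chain of imported lemmas built around Brouwer's fixed point theorem. We give a one-page proof that uses only linear algebra and the first-order condition for convex minimization. The proof minimizes the objective over a suitable compact convex set and shows, with one inner product, that the constrained minimizer satisfies the optimality equations on the true support. No fixed point theorem, matrix series or separate existence argument is needed. The theorem follows with the same probability, a weaker side condition and a smaller constant.

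## 1 INTRODUCTION

Multimodal studies often lack entire modalities for groups of subjects, so the sample covariance matrix is unavailable. Graves et al. (2026) introduced DSGL to learn Gaussian graphical models from such data. The method builds a pilot covariance estimator from pairwise complete observations, following Kolar and Xing (2012) and Yu et al. (2020), and then applies the graphical lasso (GLASSO) (Yuan and Lin, 2007; Friedman et al., 2008). Their main result, Theorem 3.2, assumes irrepresentability and a tail condition on the pilot. It bounds the elementwise error and excludes false edges at a sample size of order $d^2\log p$, where $d$ is the maximum degree.

That result is derived from five lemmas of Ravikumar et al. (2011), who adapted the primal-dual witness method of Wainwright (2009). The hard step is to locate the solution of a support-restricted problem in the elementwise norm, and it is done with Brouwer's theorem. Later analyses keep this design. Waghmare et al. (2023) substitute Banach's theorem in a functional setting. Graczyk et al. (2025) sharpen the conditions and treat atomic norms, again through a fixed point argument.

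A second line of work locates the restricted solution in the Euclidean norm (Lee et al., 2015; Li et al., 2015). This loses the dependence on the degree. For GLASSO, Li et al. (2015) require $n\gg s^2\log p$, where $s\ge p$ counts all nonzero entries of the precision matrix.

This paper shows that convexity alone gives the elementwise result. We make three contributions:

- We prove a deterministic GLASSO bound for an arbitrary symmetric input. The fixed point step is replaced by the observation that a Newton step from a constrained minimizer remains feasible, and therefore must be zero.
- We deduce the DSGL convergence theorem by a union bound, and sign recovery as a consequence.
- As a complement, we bound the pilot error for sub-Gaussian data, and we show that the tail condition on the pilot cannot be dropped.

The complete proof of the main theorem consists of Section 2.1 and Sections A.2 and A.3 of the supplement.

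### 1.1 NOTATION

For a matrix $A$, let $|A|_\infty=\max_{i,j}|A_{ij}|$ and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$, and let $\|A\|_F$ be the Frobenius norm. The norm $\|\cdot\|_\infty$ is submultiplicative, bounds the modulus of every eigenvalue, and satisfies $|AB|_\infty\le\|A\|_\infty|B|_\infty$. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $A_T$ for the entries of $A$ indexed by a set $T$ of pairs. A maximum over an empty set is zero.

Let $p\ge2$, let $\Sigma\succ0$ be the $p\times p$ covariance matrix, and let $\Omega=\Sigma^{-1}$. The support $S=\{(i,j):\Omega_{ij}\ne0\}$ includes the diagonal. As in Ravikumar et al. (2011), $d$ is the largest number of nonzero entries in a row of $\Omega$. The edge set of a matrix $\Theta$ is $E(\Theta)=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$. Finally, $\Gamma=\Sigma\otimes\Sigma\succ0$ is the matrix of the map $\Delta\mapsto\Sigma\Delta\Sigma$, and

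$$\kappa_\Sigma=\|\Sigma\|_\infty,\qquad \kappa_\Gamma=\|(\Gamma_{SS})^{-1}\|_\infty .$$

### 1.2 GLASSO AND ITS OPTIMALITY CONDITION

Given a symmetric input $\hat\Sigma$ and $\lambda>0$, the GLASSO estimator $\hat\Omega$ minimizes the strictly convex function

$$F(\Theta)=\langle\hat\Sigma,\Theta\rangle-\log\det\Theta+\lambda\sum_{(i,j)\in\mathcal P}|\Theta_{ij}|,\qquad \Theta\succ0. \tag{1}$$

Here $\mathcal P$ is either the set of all pairs or the set of off-diagonal pairs. Our proof covers both conventions. The subgradients of $F$ at $\Theta$ are the matrices

$$G=\hat\Sigma-\Theta^{-1}+\lambda Z, \tag{2}$$

where $Z$ is symmetric, $|Z|_\infty\le1$, $Z$ vanishes outside $\mathcal P$, and $Z_{ij}=\operatorname{sign}(\Theta_{ij})$ whenever $(i,j)\in\mathcal P$ and $\Theta_{ij}\ne0$.

We use the textbook first-order condition (Rockafellar, 1970, Theorem 27.4). If $\Theta$ minimizes $F$ over a convex set $\mathcal C$ of positive definite matrices, then some subgradient $G$ at $\Theta$ satisfies

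$$\langle G,\Theta'-\Theta\rangle\ge0\quad\text{for all }\Theta'\in\mathcal C. \tag{3}$$

### 1.3 PILOT COVARIANCE FOR BLOCKWISE MISSING DATA

Consider $n$ mean-zero observations with some modalities missing. Let $\tilde\Sigma_{ij}$ be the average of $x_{ki}x_{kj}$ over the rows $k$ in which both variables are observed. Write $\tilde\Sigma=\tilde\Sigma_D+\tilde\Sigma_C$, where the two terms hold the within-modality and between-modality entries. The DSGL pilot is

$$\hat\Sigma_{\nu,\alpha}=\frac{\tilde\Sigma_D+\alpha\tilde\Sigma_C+\nu I_p}{1+\nu},\qquad 0\le\alpha\le1,\quad\nu\ge0. \tag{4}$$

DSGL chooses $\nu$ to make this matrix positive definite and minimizes (1) with $\hat\Sigma=\hat\Sigma_{\nu,\alpha}$.

## 2 METHODOLOGY

### 2.1 CONSTRAINT SET CONSTRUCTION

**Assumption 2.1** (Irrepresentability; Ravikumar et al., 2011)**.** *For some $\gamma\in(0,1]$,*

$$\|\Gamma_{S^cS}(\Gamma_{SS})^{-1}\|_\infty\le1-\gamma.$$

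Let $\mathcal V$ be the space of symmetric matrices that vanish on $S^c$. For $r>0$, define

$$K=\{\Delta\in\mathcal V:\ |(\Sigma\Delta\Sigma)_S|_\infty\le r\}.$$

For $\Delta\in\mathcal V$, put $a=(\Sigma\Delta\Sigma)_S=\Gamma_{SS}\Delta_S$. Then $\Delta_S=(\Gamma_{SS})^{-1}a$ and $(\Sigma\Delta\Sigma)_{S^c}=\Gamma_{S^cS}(\Gamma_{SS})^{-1}a$. Hence every $\Delta\in K$ satisfies

$$|\Delta|_\infty\le\kappa_\Gamma r,\qquad |(\Sigma\Delta\Sigma)_{S^c}|_\infty\le(1-\gamma)r. \tag{5}$$

In particular, $K$ is a compact convex set containing $0$. Also, after padding with zeros, $\Delta\mapsto(\Sigma\Delta\Sigma)_S$ is an injective linear map from $\mathcal V$ to itself, so it is onto.

### 2.2 CONSTRAINED MINIMIZATION

We minimize $F$ over $\Omega+K$. The minimizer has the desired support and error bound by construction, so only its global optimality needs proof. From the minimizer we take a Newton step within $\mathcal V$, with the Hessian fixed at $\Omega$. The step stays in $\Omega+K$, so by (3) it is zero. This gives the optimality equations on $S$, and (5) gives them on $S^c$. Section A.2 carries out this argument and proves the following.

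**Proposition 2.1** (Deterministic Bound)**.** *Let Assumption 2.1 hold, let $\hat\Sigma$ be symmetric, let $\lambda,\delta>0$, and put $r=\lambda+2\delta$. Suppose that*

$$|\hat\Sigma-\Sigma|_\infty\le\delta,\qquad \gamma r\ge4\delta,\qquad \kappa_\Sigma\kappa_\Gamma d\,r\le\frac{\delta}{r+\delta}. \tag{6}$$

*Then $F$ has a unique minimizer $\hat\Omega$. It vanishes on $S^c$ and satisfies $|\hat\Omega-\Omega|_\infty\le\kappa_\Gamma r$.*

## 3 THEORETICAL FINDINGS

We treat the pilot error, the elementwise error and the recovery of the graph in turn. The main result, Theorem 3.2, does not depend on Theorem 3.1. Throughout, $\bar\gamma=1+8/\gamma\ge9$.

### 3.1 TAIL CONDITIONS OF $\hat\Sigma$

**Definition 3.1** (Tail Condition)**.** *Let $f(n,\delta)>0$ be nondecreasing in each argument. A random symmetric matrix $\hat\Sigma$ satisfies $\mathcal T(f,v_*)$ if*

$$\mathbb P\big(|\hat\Sigma_{ij}-\Sigma_{ij}|\ge\delta\big)\le1/f(n,\delta)\quad\text{for all } i,j \text{ and all } 0<\delta<1/v_* .$$

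*The inverse tail function is $\bar\delta_f(n,q)=\sup\{\delta>0:f(n,\delta)\le q\}$, with $\sup\varnothing=0$.*

Graves et al. (2026) take this condition on the pilot as a hypothesis of their main theorem, and so do we. For sub-Gaussian data the pilot error can also be bounded directly.

**Assumption 3.1** (Sub-Gaussian Data)**.** *The complete rows are i.i.d. copies of a mean-zero vector $X$ with covariance $\Sigma$. For every $j$, $\Sigma_{jj}=1$ and $\mathbb E e^{sX_j}\le e^{L^2s^2/2}$ for all real $s$.*

**Assumption 3.2** (Sample Size)**.** *The missing pattern is nonrandom, every pair of variables is jointly observed in at least $tn$ rows, and $tn\ge6\log(p^\varphi)$ for some $\varphi>2$.*

**Theorem 3.1** (Pilot Error)**.** *Under Assumptions 3.1 and 3.2, let $\delta_0=4L^2\sqrt{6\log(p^\varphi)/(tn)}$. With probability at least $1-2p^{2-3\varphi}$,*

$$|\hat\Sigma_{\nu,\alpha}-\Sigma|_\infty\le\delta_0+(1-\alpha)+\nu\quad\text{for all }\alpha\in[0,1],\ \nu\ge0.$$

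### 3.2 ELEMENTWISE CONVERGENCE OF $\hat\Omega$

**Theorem 3.2** (Elementwise Convergence)**.** *Let Assumption 2.1 hold and let $\hat\Sigma$ satisfy $\mathcal T(f,v_*)$. Let $\varphi^*>2$ and suppose that $\bar\delta:=\bar\delta_f(n,p^{\varphi^*})<1/v_*$. Take any positive $\delta^*\ge\bar\delta$ and put $\lambda^*=(8/\gamma)\delta^*$. Assume that*

$$48\kappa_\Sigma^3\kappa_\Gamma^2(1+\gamma/8)^2d\lambda^*\le\gamma, \tag{7}$$

*or only the weaker condition*

$$2\kappa_\Sigma\kappa_\Gamma d\,\bar\gamma^2\delta^*\le1. \tag{8}$$

*Then, with probability greater than $1-1/p^{\varphi^*-2}$, the function (1) with $\lambda=\lambda^*$ has a unique minimizer $\hat\Omega$, and:*

1. *$|\hat\Omega-\Omega|_\infty\le(\bar\gamma+1)\kappa_\Gamma\delta^*\le2\bar\gamma\kappa_\Gamma\delta^*$.*
2. *$E(\hat\Omega)\subseteq E(\Omega)$, and $E(\hat\Omega)$ contains every edge with $|\Omega_{ij}|>(\bar\gamma+1)\kappa_\Gamma\delta^*$.*

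**Remark:** Taking $\hat\Sigma=\hat\Sigma_{\nu,\alpha}$ and $\delta^*=\bar\delta$ gives Theorem 3.2 of Graves et al. (2026). They assume (7), which they credit to Loh and Tan (2018), together with a further lower bound on $n$ that we do not need. For their $f$, $v_*$ and $\varphi^*$, one has $\bar\delta=v_*^{-1}\sqrt{6\log(p^\varphi)/(tn)}$. Thus $\bar\delta<1/v_*$ is their standing condition $tn>6\log(p^\varphi)$.

**Remark:** Their proof sets $\delta^*=\bar\delta$, whereas their statement allows a larger, unspecified constant in $\delta^*$ and keeps the bound $2\bar\gamma\kappa_\Gamma\bar\delta$. Theorem 3.2 covers every such $\delta^*$, and it gives that same bound whenever $\delta^*\le1.8\,\bar\delta$. For unrestricted $\delta^*$, the bound has to involve $\delta^*$ (Example A.1).

**Corollary 3.2.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. With probability at least $1-2p^{2-3\varphi}$, the conclusions of Theorem 3.2 hold for $\hat\Sigma=\hat\Sigma_{\nu,\alpha}$ and $\lambda^*=(8/\gamma)\delta^*$, simultaneously for all $(\alpha,\nu,\delta^*)$ that satisfy (8) and $\delta^*\ge\delta_0+(1-\alpha)+\nu$.*

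**Remark:** The corollary needs no tail condition and allows $\alpha$ and $\nu$ to depend on the data. For $\alpha=1$, $\nu=0$ and $\delta^*=\delta_0$, it applies even when $\tilde\Sigma$ is indefinite, and (8) reads

$$tn\ge384L^4\kappa_\Sigma^2\kappa_\Gamma^2\bar\gamma^4d^2\log(p^\varphi).$$

Loh and Tan (2018) also analyze GLASSO with an input that need not be positive semidefinite.

### 3.3 GRAPHICAL RECOVERY

**Theorem 3.3** (Sign Recovery)**.** *In the setting of Theorem 3.2, suppose that $|\Omega_{ij}|>(\bar\gamma+1)\kappa_\Gamma\delta^*$ for all $(i,j)\in E(\Omega)$. Then, with probability greater than $1-1/p^{\varphi^*-2}$, we have $\operatorname{sign}(\hat\Omega_{ij})=\operatorname{sign}(\Omega_{ij})$ for all $i,j$.*

**Remark:** The recovery theorem of Graves et al. (2026) does not list (7), but its proof invokes their Theorem 3.2, which does. We therefore keep the side condition, in the weaker form (8). Graczyk et al. (2025) point out a related gap in Ravikumar et al. (2011).

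## 4 COMPARISON WITH EXISTING PROOFS

Table 1 compares our argument with the deterministic lemmas behind the original proof.

Table 1: Steps of the two proofs. Lemma numbers refer to Ravikumar et al. (2011).

| Task | Existing proof | This paper |
|---|---|---|
| Existence of $\hat\Omega$ | Separate argument (Lemma 3) | By-product |
| Linearizing the inverse | Matrix power series (Lemma 5) | One identity |
| Elementwise error | Brouwer's theorem, then identification of the fixed point with the restricted solution (Lemma 6) | Built into $K$; optimality on $S$ from one inner product |
| No false edges | Block elimination and strict dual feasibility (Lemma 4) | One inequality from (5) |

Several ingredients are inherited. The candidate supported on $S$, the remainder of the inverse, the Newton map with Hessian $\Gamma_{SS}$ and the final check on $S^c$ all come from Ravikumar et al. (2011). Measuring $\Delta$ through $\Sigma\Delta\Sigma$ appears in Graczyk et al. (2025), and we claim no improvement over their constants. The absence of feasible descent directions at a minimizer is classical. Our contribution is to minimize over $K$ and test that principle on the Newton step, which removes both the fixed point argument and the existence lemma. We are not aware of an earlier proof along these lines.

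## 5 DISCUSSION

We have proved the elementwise convergence theorem for DSGL from the first-order condition for convex minimization. A fixed point theorem is unnecessary because the optimality equations come from an objective function, and minimizing that function over a compact set already supplies their solution.

The result shares two limitations with the original. First, it concerns a prescribed penalty and does not analyze cross-validation. Second, the tail condition restricts the tuning of the pilot and does not follow from sub-Gaussianity alone. Theorem 3.1 of Graves et al. (2026) does not supply it, since that result controls only deviations of size at least $(1+\nu)^{-1}$. Example A.2 shows that DSGL can be inconsistent when $\alpha$ stays away from $1$. The rate $\sqrt{\log p/(tn)}$ that they impose on $\alpha$ should therefore be imposed on $1-\alpha$, and Corollary 3.2.1 attains this rate when $1-\alpha+\nu$ is of that order. Determining when the eigenvalue shift $\nu$ is this small in high dimensions is left for future work.

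## References

Jerome Friedman, Trevor Hastie, and Robert Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

Piotr Graczyk, Bartosz Kołodziejek, Hideto Nakashima, and Maciej Wilczyński. From graphical lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353, 2025.

Joseph Graves, Yufeng Liu, Elio Zhang, and Seong-Tae Kim. Gaussian graphical learning via PSD constraint for blockwise missing multimodal data. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:1748–1768, 2026.

Mladen Kolar and Eric P. Xing. Estimating sparse precision matrices from data with missing values. In *Proceedings of the 29th International Conference on Machine Learning*, 2012.

Jason D. Lee, Yuekai Sun, and Jonathan E. Taylor. On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9(1):608–642, 2015.

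Yen-Huan Li, Jonathan Scarlett, Pradeep Ravikumar, and Volkan Cevher. Sparsistency of $\ell_1$-regularized M-estimators. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*, 2015. arXiv:1410.7605.

Po-Ling Loh and Xin Lu Tan. High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination. *Electronic Journal of Statistics*, 12(1):1429–1467, 2018.

Pradeep Ravikumar, Martin J. Wainwright, Garvesh Raskutti, and Bin Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Kartik G. Waghmare, Tomas Masak, and Victor M. Panaretos. The functional graphical lasso. arXiv:2306.02347, 2023.

Martin J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

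Guan Yu, Quefeng Li, Dinggang Shen, and Yufeng Liu. Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association*, 115(531):1406–1419, 2020.

Ming Yuan and Yi Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94(1):19–35, 2007.

---

# Supplementary Material

## A THEORETICAL SECTION: PROOFS

### A.1 TAIL CONDITIONS

**Proof of Theorem 3.1.** We use the standard Chernoff argument for products of sub-Gaussian variables. If $g$ is standard normal and independent of $X$, then

$$\mathbb E e^{X_j^2/(4L^2)}=\mathbb E e^{gX_j/(\sqrt2L)}\le\mathbb E e^{g^2/4}=\sqrt2 .$$

Fix $i,j$ and let $Y=X_iX_j/(4L^2)$. Since $|Y|\le(X_i^2+X_j^2)/(8L^2)$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{|Y|}\le\sqrt2$. For $|s|\le1$ we have $e^{sY}\le1+sY+s^2(e^{|Y|}-1)$, and so

$$\mathbb Ee^{sY}\le1+s\,\mathbb EY+s^2/2\le e^{s\mathbb EY+s^2/2}.$$

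Let $u=\sqrt{6\log(p^\varphi)/(tn)}\le1$. The entry $\tilde\Sigma_{ij}/(4L^2)$ averages at least $tn$ independent copies of $Y$. Chernoff's bound with $s=\pm u$ therefore gives

$$\mathbb P\big(|\tilde\Sigma_{ij}-\Sigma_{ij}|>\delta_0\big)\le2e^{-tnu^2/2}=2p^{-3\varphi}.$$

By a union bound, $|\tilde\Sigma-\Sigma|_\infty\le\delta_0$ with probability at least $1-2p^{2-3\varphi}$.

A diagonal entry of $\hat\Sigma_{\nu,\alpha}-\Sigma$ equals $(\tilde\Sigma_{ii}-1)/(1+\nu)$. An off-diagonal entry equals $w(\tilde\Sigma_{ij}-\Sigma_{ij})-(1-w)\Sigma_{ij}$, where $w$ is $1/(1+\nu)$ or $\alpha/(1+\nu)$. Since $0\le w\le1$, $1-w\le1-\alpha+\nu$ and $|\Sigma_{ij}|\le1$, the claim follows. ∎

### A.2 PROPOSITION 2.1

**Proof of Proposition 2.1.** Let $K$ be the set of Section 2.1 with $r=\lambda+2\delta$.

*Step 1: the gradient on $K$.* Let $\Delta\in K$. Each row of $\Delta$ has at most $d$ nonzero entries, so (5) and (6) give

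$$\|\Sigma\Delta\|_\infty\le\kappa_\Sigma\,d\,\kappa_\Gamma r\le\frac{\delta}{r+\delta}<1 .$$

The symmetric matrix $\Sigma^{1/2}(\Omega+\Delta)\Sigma^{1/2}$ is similar to $I+\Sigma\Delta$, so its eigenvalues are positive. Hence $\Omega+\Delta\succ0$.

Put $R=(\Omega+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma$. Multiplying on the left by $I+\Sigma\Delta=\Sigma(\Omega+\Delta)$ gives $(I+\Sigma\Delta)R=\Sigma\Delta\Sigma\Delta\Sigma$, that is,

$$R=\Sigma\Delta\,(\Sigma\Delta\Sigma-R).$$

By (5) and the definition of $K$, we have $|\Sigma\Delta\Sigma|_\infty\le r$. Thus $|R|_\infty\le\frac{\delta}{r+\delta}(r+|R|_\infty)$, which rearranges to $|R|_\infty\le\delta$. With $N=\hat\Sigma-\Sigma-R$, we obtain

$$\hat\Sigma-(\Omega+\Delta)^{-1}=\Sigma\Delta\Sigma+N,\qquad|N|_\infty\le2\delta. \tag{9}$$

*Step 2: optimality on $S$.* By Step 1, $F$ is continuous on the compact convex set $\Omega+K$. Let $\Theta=\Omega+\Delta$ minimize it there. By (2), (3) and (9), there is a subgradient $G=\Sigma\Delta\Sigma+N+\lambda Z$ at $\Theta$ such that

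$$\langle G,\Delta'-\Delta\rangle\ge0\quad\text{for all }\Delta'\in K. \tag{10}$$

By Section 2.1, some $U\in\mathcal V$ solves $(\Sigma U\Sigma)_S=G_S$. Then

$$\big|(\Sigma(\Delta-U)\Sigma)_S\big|_\infty=|(N+\lambda Z)_S|_\infty\le2\delta+\lambda=r,$$

so $\Delta-U\in K$. Take $\Delta'=\Delta-U$ in (10). Since $U$ vanishes on $S^c$,

$$0\ge\langle G,U\rangle=\langle\Sigma U\Sigma,U\rangle=\|\Sigma^{1/2}U\Sigma^{1/2}\|_F^2 .$$

Therefore $U=0$, and so $G_S=0$.

*Step 3: optimality on $S^c$.* For $(i,j)\in S^c$, relations (9), (5) and (6) give

$$|(\hat\Sigma-\Theta^{-1})_{ij}|\le(1-\gamma)r+2\delta\le r-2\delta=\lambda .$$

These pairs lie in $\mathcal P$ and have $\Theta_{ij}=0$. We may therefore reset $Z_{ij}=-(\hat\Sigma-\Theta^{-1})_{ij}/\lambda$ on $S^c$ and still have a subgradient in (2). This subgradient is zero, so $\Theta$ minimizes $F$ over all positive definite matrices. It is the only minimizer by strict convexity. Finally, $\Theta-\Omega\in K$, so $\Theta$ vanishes on $S^c$ and $|\Theta-\Omega|_\infty\le\kappa_\Gamma r$ by (5). ∎

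### A.3 THEOREM 3.2

**Proof of Theorem 3.2.** We first check that (7) implies (8). Since $1+\gamma/8=\gamma\bar\gamma/8$, condition (7) says that $6\kappa_\Sigma^3\kappa_\Gamma^2d\bar\gamma^2\delta^*\le1$. This gives (8) because

$$1\le\|\Gamma_{SS}\|_\infty\|(\Gamma_{SS})^{-1}\|_\infty\le\kappa_\Sigma^2\kappa_\Gamma .$$

Next, $f(n,\delta)>p^{\varphi^*}$ for every $\delta>\bar\delta$. Letting $\delta\downarrow\bar\delta$ in the tail condition gives $\mathbb P(|\hat\Sigma_{ij}-\Sigma_{ij}|>\bar\delta)\le p^{-\varphi^*}$. There are $p(p+1)/2<p^2$ distinct entries, so with probability greater than $1-p^{2-\varphi^*}$,

$$|\hat\Sigma-\Sigma|_\infty\le\delta^*. \tag{11}$$

On this event we apply Proposition 2.1 with $\delta=\delta^*$ and $\lambda=\lambda^*$, so that $r=(\bar\gamma+1)\delta^*$. The second condition in (6) holds because $\gamma r\ge\gamma\lambda^*=8\delta^*$. The third holds because $\bar\gamma\ge9$ and (8) give

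$$\kappa_\Sigma\kappa_\Gamma d\,\frac{r(r+\delta^*)}{\delta^*}=\kappa_\Sigma\kappa_\Gamma d\,(\bar\gamma+1)(\bar\gamma+2)\delta^*\le2\kappa_\Sigma\kappa_\Gamma d\,\bar\gamma^2\delta^*\le1 .$$

The proposition yields existence, uniqueness, conclusion 1 and $E(\hat\Omega)\subseteq E(\Omega)$. An entry of $\Omega$ whose modulus exceeds the error bound cannot be estimated by zero, which completes conclusion 2. ∎

**Proof of Corollary 3.2.1.** On the event of Theorem 3.1, inequality (11) holds for all the stated triples $(\alpha,\nu,\delta^*)$. The argument that follows (11) is deterministic, so it applies to each of them. ∎

### A.4 THEOREM 3.3

**Proof of Theorem 3.3.** Work on the event of Theorem 3.2. Both matrices vanish on $S^c$ and have positive diagonals. On each edge, $|\hat\Omega_{ij}-\Omega_{ij}|<|\Omega_{ij}|$, so the signs agree. ∎

### A.5 EXAMPLES ON THE HYPOTHESES

In both examples, $p=2$, $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=1/2$. Then $S^c$ is empty, and Assumption 2.1 holds with $\gamma=1$.

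**Example A.1** (The bound must involve $\delta^*$)**.** The input $\hat\Sigma=\Sigma$ satisfies every tail condition. Fix $\delta^*>0$ satisfying (7), take $f(n,\delta)=\tfrac14e^{cn\delta^2}$ with $c>0$, and let $n\to\infty$, so that $\bar\delta\to0$. The minimizer $\hat\Omega$ does not depend on $n$. It differs from $\Omega$, because by (2) every subgradient at $\Omega$ has $|G_{12}|=\lambda^*>0$. Hence no fixed multiple of $\bar\delta$ bounds the error.

**Example A.2** (The tail condition cannot be dropped)**.** Let the data be Gaussian with the two variables in different modalities. Fix $t$ and let $n\to\infty$, with $\alpha\le1/2$ and $\lambda\to0$. At the DSGL solution, (2) gives $|\hat\Omega^{-1}-\hat\Sigma_{\nu,\alpha}|_\infty\le\lambda$. By (4) and the law of large numbers,

$$|(\hat\Omega^{-1})_{12}|\le\tfrac12|\tilde\Sigma_{12}|+\lambda\longrightarrow\tfrac14\quad\text{in probability}.$$

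Since $(\Omega^{-1})_{12}=1/2$ and inversion is continuous at $\Omega$, the estimator $\hat\Omega$ stays outside a fixed neighborhood of $\Omega$ with probability tending to one.
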